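\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{pf}[1]{\par\smallskip\noindent\emph{Proof of #1.}\ }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xl}{\underline{x}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}

\title{\LARGE \bf Distributed Multicast Mechanisms with Learning Guarantees:\\
When Linear Message Dimension Suffices and When It Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed mechanism determines each agent's rate and tax from the messages in her neighborhood. Heydaribeni and Anastasopoulos designed one for multicast networks whose message dimension is linear in the number $N$ of agents. They suggested that the quadratic dimension of an earlier mechanism may be the price of its learning guarantees. We show that the answer depends on whether a group of receivers can be shut out. Suppose that marginal valuations have a known upper bound, and let $R$ be the number of distinct source--route pairs. If the efficient rates have a known positive lower bound, then every connected message network admits a deterministic mechanism with at most $(12R+2)N$ message components in which iterated strict dominance leaves only the efficient allocation. Cournot play, fictitious play and asynchronous best responses all converge to it, and no bound on curvature is needed. If rates may be zero, $O(N^2)$ components suffice. On a path, with one link and $R=2$, every semialgebraic mechanism with the same equilibrium and learning guarantees then needs $\Omega(N^2)$ components, although $O(N)$ suffice for Nash implementation.
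\end{abstract}

\begin{keywords}
mechanism design, rate allocation, learning in games, iterated dominance, message dimension
\end{keywords}

\section{Introduction}

A network operator who wants to share capacity efficiently needs information that only the users have. Mechanism design obtains it by means of a game whose Nash equilibria (NE) are efficient~\cite{HR}. In a large network, two further requirements arise. Messages should be short and should be heard only by neighbors. Also, agents who do not know each other's valuations should be able to find an equilibrium by repeated play.

Heydaribeni and Anastasopoulos~\cite{HA,HA2} meet the first requirement for multicast rate allocation. Their distributed mechanism has total message dimension linear in the number $N$ of agents. It assumes that on each link every group has a leader adjacent to all its other members, and it comes with no learning guarantee. Sinha and Anastasopoulos~\cite{SA} meet the second requirement for private and public goods, following the centralized mechanisms of Chen~\cite{Chen} and Healy and Mathevet~\cite{HM}. Their distributed mechanisms have contractive best responses. They use $N+1$ numbers per agent and good, need known two-sided bounds on the curvature of valuations, and place no sign constraint on allocations. The closing remark of~\cite{HA} is that this quadratic growth may be caused by the learning guarantees.

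In this paper we determine when that is so, for a demanding guarantee in the spirit of Milgrom and Roberts~\cite{MR}. Each agent may best respond to any belief about past messages, provided that old observations fade. Throughout, marginal valuations have a known upper bound. Let $R$ be the number of distinct source--route pairs, which stays bounded as receivers join a fixed data network. The contributions are the following.

(a) If the efficient rates have a known positive lower bound, then $(12R+2)N$ message components suffice on every connected message network (Theorem~\ref{main}). The induced game is dominance solvable. The mechanism is deterministic and Lipschitz, and it is individually rational and weakly budget balanced at NE. It needs neither curvature bounds nor group leaders.

(b) If rates may be zero, $O(N^2)$ components suffice (Corollary~\ref{cor}). For semialgebraic mechanisms on a path, $\Omega(N^2)$ are necessary, already with one link and $R=2$ (Theorem~\ref{quad}). Nash implementation of the same problem takes at most $26N$ components. In this case, therefore, learning is the cause of the quadratic dimension.

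(c) The order $NR$ in (a) is optimal in the worst case among semialgebraic mechanisms, even for Nash implementation, when $2\le R\le N/4$ and the lower bound on rates is small (Theorem~\ref{lin}).

Several ideas come from earlier work. Quadratic penalties for relaying and summary messages are from~\cite{SA,HA}. We pass prices and rates as wave variables, which are used to tolerate delays in teleoperation~\cite{NS}. Tentative rates and prices are revised by a projective splitting step~\cite{ES,CE}, and the averaging of the inequalities behind that step is related to the transportation formula of~\cite{BSS}. The lower bounds use the cut-and-paste argument of Mount and Reiter~\cite{MoR} and Maskin's monotonicity~\cite{Maskin}. Abreu and Matsushima~\cite{AM} obtain approximate implementation in iterated dominance for general problems, but with lotteries, a center, and reports of the whole preference profile.

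Section~\ref{model} gives the model and Section~\ref{mech} the mechanism. Section~\ref{prop} establishes its properties. Section~\ref{relax} treats zero rates and proves the lower bounds, and Section~\ref{concl} concludes. The lemmas are proved in the Appendix.

\section{Model}\label{model}

We use the multicast model of~\cite{HA}. There are agents $\N=\{1,\dots,N\}$ with $N\ge2$, $K$ sources, and $L$ links with capacities $c^l>0$. Each agent receives data from one source over a nonempty set of links, called her route. The agents of source $k$ form group $k$, and those among them who use link $l$ form the set $\mathcal G_k^l$. A link carries one stream per group, at the highest rate needed. The \emph{efficient allocation} is the solution of
\begin{subequations}\label{CP}
\begin{align}
&\max_{x\ge0}\ \sum_{i\in\N}v_i(x_i)\\
\text{s.t.}\quad&\sum_{k:\,\mathcal G_k^l\ne\emptyset}\ \max_{i\in\mathcal G_k^l}x_i\le c^l\quad\text{for all }l.
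\end{align}
\end{subequations}
The private valuations $v_i:\Real_+\to\Real$ are increasing, strictly concave and continuously differentiable. We add to~\cite{HA} the requirement that the designer knows an upper bound on $v_i'(0)$. Units are chosen so that $c^l\le1$ and $v_i'(0)\le1$, and $\mathcal V$ denotes the resulting set of valuations.

The designer partitions the agents into \emph{classes} $\C_1,\dots,\C_R$, so that agents in one class have the same source and route. The class of agent $i$ is $r(i)$. A class with two or more agents is called \emph{pooled}. In the coarsest partition, $R$ is the number of distinct source--route pairs, and $R\le KL$ if each source transmits along a tree. Finer partitions are also allowed.

Raising an agent's rate to that of a classmate uses no capacity. Hence the efficient allocation is constant on classes, and we write it as $x^*\in\Real^R$. It maximizes $\sum_iv_i(x_{r(i)})$ over the polytope $\X\subseteq[0,1]^R$ of feasible class rates. The mechanism has a parameter $\xl\in[0,1]$.

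\begin{assumption}\label{floor}
Every pooled class $r$ has $x_r^*\ge\xl$.
\end{assumption}

For $\xl=0$ this is no restriction.

\subsection{Necessary and Sufficient Optimality Conditions}

We say that a price $\mu$ \emph{supports} the rate $y$ for agent $i$ if $y$ maximizes $v_i(x)-\mu x$ over $x\ge0$. This means $\mu=v_i'(y)$ if $y>0$, and $\mu\ge v_i'(0)$ if $y=0$. Supporting prices are positive. If $\mu$ supports $y$ and $\mu'$ supports $y'$, then
\begin{equation}\label{mono}
(y-y')(\mu-\mu')\le0 .
\end{equation}
By concavity, a vector $z\in\X$ equals $x^*$ if and only if there is $\lambda\in\Real^R$ with
\begin{subequations}\label{kkt}
\begin{align}
&\lambda_r=\sum_{i\in\C_r}\mu_i\ \ \forall r,\ \text{where $\mu_i$ supports $z_{r(i)}$ for $i$},\label{kkta}\\
&\lambda\cdot(x-z)\le0\quad\forall x\in\X.\label{kktb}
\end{align}
\end{subequations}
Let $\Lambda$ be the set of such $\lambda$ for $z=x^*$. It is nonempty, closed and convex. If $x_r^*>0$, all its elements have the same $r$th coordinate. We write $P_\X$ for Euclidean projection onto $\X$. The conditions $z\in\X$ and~\eqref{kktb} together are equivalent to $z=P_\X(z+\lambda)$.

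\subsection{Learning Guarantees}

The agents are the nodes of a connected undirected \emph{message network}. A \emph{distributed mechanism} gives agent $i$ a message space $\mathcal M_i\subseteq\Real^{M_i}$, a rate $\hat x_i(m)\ge0$ and a tax $\hat t_i(m)$. Both functions depend only on her own and her neighbors' messages. Her utility is $\hat u_i(m)=v_i(\hat x_i(m))-\hat t_i(m)$. The dimension of the mechanism is $\sum_iM_i$.

\begin{definition}
A sequence of message profiles $(m^t)_{t\ge0}$ is a \emph{learning path} if the following holds for every agent $i$ and all large $t$. The message $m_i^t$ maximizes her expected utility when each neighbor $j$ quotes $m_j^{t_j}$, where the dates $t_j<t$ are random. Their joint law may depend on $i$ and $t$ in any way, provided that $\Pr(t_j\le T)\to0$ as $t\to\infty$ for each fixed $T$.
\end{definition}

Examples are Cournot play, best responses to the last $k$ periods, fictitious play, and totally asynchronous best responses in the sense of~\cite{BT}. Different agents may use different rules.

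\begin{definition}
A mechanism is \emph{stable} at a valuation profile if a pure NE exists, every agent has a best response to every profile of the others' messages, and $\hat x(m^t)$ converges to the efficient allocation along every learning path.
\end{definition}

Repeating a NE gives a learning path, so stability implies full Nash implementation.

We also use iterated strict dominance. In each round, a message of agent $i$ is deleted if some element of $\mathcal M_i$ is strictly better against all remaining messages of the others. A message \emph{survives} if it is never deleted.

\section{Distributed Mechanism}\label{mech}

The mechanism has two levels. At the upper level, agents share a tentative rate and price for each class. At the lower level, the members of a class work out their joint response to these values. The tentative values are revised only when the reported responses prove that the revision moves toward the solution. This proof will remain valid when reports are outdated or averaged.

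\subsection{Message Network}

Fix a spanning tree of the message network, and let $\N(i)$ be the set of neighbors of $i$ in it. Take a closed walk $w(0),\dots,w(2N-2)$ that crosses each tree edge twice. Put $H=2N-1$ and $w(H)=w(1)$. Consecutive \emph{positions} $h\in\{0,\dots,H\}$ belong to neighboring agents. For each agent $i$, choose a position $h(i)\in\{1,\dots,H-1\}$ with $w(h(i))=i$, and call it her \emph{seat}. We write $o=w(H)$.

\subsection{Message Components}

Let $C=N+2$, and let $[\,\cdot\,]$ denote projection onto $[-C,C]$. Put $\rho=\xl/N$ if $\xl>0$, and $\rho=1/N$ if $\xl=0$.

Agent $i$ quotes $m_i=(y_i,\omega_i)$, where $y_i\in[0,C+1]$ is her demand and $\omega_i$ collects four kinds of auxiliary components. Each auxiliary component has a \emph{target}, which is a function of her neighbors' messages only.

The first kind is a \emph{base price} $d_i\in[-2C,2C]$. We call
\begin{equation}
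p_i=d_i+2y_i
\end{equation}
the price of agent $i$.

The second kind is a \emph{state} $s_i=(z_i,\lambda_i)\in\St$, which lists a tentative rate and price for every class. The box $\St\subseteq\Real^{2R}$ is given by $\lambda^r\in[0,N]$ and $z^r\in[0,1]$, with $z^r\ge\xl$ for pooled classes. The average of $s_j$ over $j\in\N(i)$ is denoted by $\bar s_i=(\bar z_i,\bar\lambda_i)$.

The third kind consists of \emph{waves}. For each pooled class $r$, agent $w(h)$ quotes $a_h^r\in[-C,C]$ if $h\ge1$, and $b_h^r\in[-C,C]$ if $h\le H-1$. Let $q_h^r=p_i$ if $h$ is the seat of some $i\in\C_r$, and $q_h^r=0$ otherwise. The message of $w(h)$ determines the outgoing waves
\begin{subequations}\label{waves}
\begin{align}
\alpha_h^r&=a_h^r-q_h^r,\quad\beta_h^r=b_h^r+q_h^r\quad(0<h<H),\\
\alpha_0^r&=\frac{(1-\rho)b_0^r-2\big(z_{w(0)}^r-\rho\lambda_{w(0)}^r\big)}{1+\rho},\label{term}\\
\beta_H^r&=-a_H^r .
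\end{align}
\end{subequations}
The target of $a_h^r$ is $[\alpha_{h-1}^r]$, and the target of $b_h^r$ is $[\beta_{h+1}^r]$. At NE, the two waves on a step of the walk will be $\Pi-x$ and $\Pi+x$, where $x$ is the class rate and $\Pi$ is the total price of the members seated further on. The target of $d_i$ is, with $r=r(i)$,
\begin{equation}\label{delta}
\delta_i=\begin{cases}
[\alpha^r_{h(i)-1}]-[\beta^r_{h(i)+1}]&\text{if $r$ is pooled},\\
\bar\lambda_i^r-2\bar z_i^r&\text{otherwise}.
\end{cases}
\end{equation}

The fourth kind consists of \emph{summaries}. They record the maximum demand, the total price and the total payment in each class. For every class $r$ and $0<h<H$, agent $w(h)$ quotes $n_h^r\in\Real^3$. If $n_h^r=(x,\pi,\tau)$ and $h$ is the seat of some $i\in\C_r$, the outgoing summary is
\begin{equation}\label{summary}
\sigma_h^r=\big(\max\{x,y_i\},\ \pi+p_i,\ \tau+p_iy_i\big).
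\end{equation}
Otherwise $\sigma_h^r=n_h^r$. The target of $n_h^r$ is $\sigma_{h-1}^r$, where $\sigma_0^r=0$. For $h=1,2,\dots$ in turn, we restrict $n_h^r$ to a compact box that contains all values of its target.

It remains to give the targets of the states. For $i\ne o$, the target of $s_i$ is $\bar s_i$. Agent $o$ hears the complete summaries $\sigma_{H-1}^r=(x_r,\pi_r,\tau_r)$. Put
\begin{equation*}
x'=P_\X(\bar z_o+\bar\lambda_o),\qquad\pi'=\bar z_o+\bar\lambda_o-x',
\end{equation*}
and define a direction $D\in\Real^{2R}$, an affine function $\varphi$ and a number $g$ by
\begin{subequations}\label{cut}
\begin{align}
D&=(\pi-\pi',\ x-x'),\\
\varphi(s)&=\textstyle\sum_r\tau_r-x'\cdot\pi'-D\cdot s,\\
g&=\max\{\varphi(\bar s_o),0\}.
\end{align}
\end{subequations}
The target of $s_o$ is
\begin{equation}\label{step}
s^+=P_\St\Big(\bar s_o+\frac{g}{1+\|D\|^2}\,D\Big).
\end{equation}
When $g>0$, this raises the rate of a class that offers more than the network charges, and raises the price of a class that demands more than the network supplies. Agent $o$ is as strategic as the others, and follows~\eqref{step} only because of her tax.

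\subsection{Allocation Functions}

Every agent receives her demand,
\begin{equation}
\hat x_i(m)=y_i .
\end{equation}

\subsection{Tax Functions}

Let $T_i$ be the vector of targets of $\omega_i$. The tax is
\begin{equation}\label{tax}
\hat t_i(m)=\delta_iy_i+y_i^2+\big(\bar z_i^{r(i)}\big)^2+\|\omega_i-T_i\|^2 .
\end{equation}
The first two terms present the agent with an increasing supply curve set by her neighbors. The third term is outside her control, and makes her equilibrium tax equal to price times rate. The last term makes her relay what she expects to hear.

\section{Mechanism Properties}\label{prop}

\begin{fact}
The mechanism is distributed. Its message spaces are compact boxes, its allocation and tax functions are Lipschitz and semialgebraic, and its dimension is at most $(12R+2)N$.
\end{fact}

For the count, each agent quotes $2R+2$ numbers for $y_i,d_i,s_i$, and each of the $2N$ positions adds at most $5R$.

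\begin{theorem}\label{main}(Full Implementation and Learning)
Let the valuations belong to $\mathcal V$ and satisfy Assumption~\ref{floor}.

(a) A NE exists, and every NE gives the efficient allocation. At every NE, $\hat u_i(m)\ge v_i(0)$ and $\hat t_i(m)\ge0$ for all $i$.

(b) Suppose that $\xl>0$ or that no class is pooled. Then every profile of messages that survive iterated strict dominance gives the efficient allocation, and the mechanism is stable. If in addition all efficient rates are positive, exactly one profile survives.
\end{theorem}

The proof uses five lemmas, in which the valuations are as in the theorem. Let $Y_i(d)$ be the maximizer of $v_i(y)-dy-y^2$ over $y\ge0$. It is the unique $y$ that is supported by $d+2y$.

\begin{lemma}\label{br}(Best Responses)
The utility $\hat u_i$ is strictly concave in $m_i$. The unique best response to any belief about the neighbors' messages is $\omega_i=\E\,T_i$ and $y_i=Y_i(d_i)$. In it, $p_i$ supports $y_i$. If $r=r(i)$ is pooled, then also $d_i=a^r_{h(i)}-b^r_{h(i)}$.
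\end{lemma}

In particular, every NE is pure. Call a product $\A=\prod_i\A_i$ of nonempty compact message sets \emph{self-supporting} if every $m_i\in\A_i$ is the best response to some belief on $\prod_{j\in\N(i)}\A_j$. A NE is a self-supporting set with one element. The next lemma reduces dominance and learning to the study of such sets.

\begin{lemma}\label{limit}
The sets of messages that survive iterated strict dominance form a self-supporting set. So do the sets of limit points of the agents' messages along any learning path.
\end{lemma}

Let $\St^*=(\{x^*\}\times\Lambda)\cap\St$. This set is compact and convex. It is nonempty by Assumption~\ref{floor}, since we may take $\mu_i=v_i'(x^*_{r(i)})\le1$ in~\eqref{kkt}.

\begin{lemma}\label{safe}(Safe Revisions)
At every profile in a self-supporting set, and for every $s^*\in\St^*$,
\begin{equation*}
\|s^+-s^*\|^2\le\|\bar s_o-s^*\|^2-\frac{g^2}{1+\|D\|^2}.
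\end{equation*}
\end{lemma}

Thus inconsistent beliefs can stop the revision, but they cannot make it harmful. The next lemma says that the inconsistency disappears when the state is held fixed. Put $\rho_r=\rho$ for pooled classes and $\rho_r=1/2$ for the others.

\begin{lemma}\label{exact}(Exact Responses)
Let $\A$ be self-supporting, and suppose that all its messages quote the same pair $(z^r,\lambda^r)$ for class $r$. Suppose also that $r$ is not pooled, or $\xl>0$, or $\A$ has one element. Then the demands, base prices, waves and summaries of class $r$ are constant on $\A$. All members demand the same rate $x$, and with $\pi=\sum_{i\in\C_r}p_i$,
\begin{equation}\label{resp}
x-z^r=\rho_r(\pi-\lambda^r),\qquad\sigma_{H-1}^r=(x,\pi,x\pi).
\end{equation}
\end{lemma}

The state need not be fixed in a general self-supporting set. However, a worst state can be justified only by neighbors who quote that same state. This allows the two preceding lemmas to be combined.

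\begin{lemma}\label{states}(Efficient States)
Let $\A$ be self-supporting. Suppose that no class is pooled, or $\xl>0$, or $\A$ has one element. Then every state quoted in $\A$ belongs to $\St^*$. If $\A$ has one element, all agents quote the same state.
\end{lemma}

\begin{pf}{Theorem~\ref{main}}
We first note a consequence of Lemma~\ref{exact}. If its pair $(z^r,\lambda^r)$ comes from a state in $\St^*$, then summing~\eqref{mono} over the class gives $(x-x_r^*)(\pi-\lambda^r)\le0$. Together with~\eqref{resp}, this forces $x=x_r^*$.

(a) By Lemma~\ref{br}, the best-response map is a continuous self-map of a compact box. Brouwer's theorem gives a NE. At any NE, Lemma~\ref{states} gives a common state in $\St^*$. Hence $y_i=x^*_{r(i)}=\bar z_i^{r(i)}$ for all $i$. Since $\omega_i=T_i$, the tax is $d_iy_i+2y_i^2=p_iy_i$. As $p_i$ supports $y_i$, this tax is nonnegative and $v_i(y_i)-p_iy_i\ge v_i(0)$.

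(b) Let $\A$ be self-supporting. By Lemma~\ref{states}, its states lie in $\St^*$. A pooled class has $x_r^*>0$, so $(z^r,\lambda^r)$ is constant on $\St^*$. By Lemma~\ref{exact} and the first paragraph, its members demand $x_r^*$ throughout $\A$.

If $\C_r=\{i\}$, every message in $\A_i$ has $d_i+2x_r^*=\E\,\bar\lambda_i^r$. The right side is an average of prices that support $x_r^*$, so it supports $x_r^*$. Hence $y_i=Y_i(d_i)=x_r^*$.

Thus all profiles in $\A$ give the efficient allocation. The claims on dominance and stability now follow from Lemma~\ref{limit}, part (a) and compactness. Finally, if all efficient rates are positive, then $\St^*$ is a point. Lemma~\ref{exact} then applies to every class, and $\A$ has one element.
\end{pf}

\section{Relaxing the Assumption on Efficient Rates}\label{relax}

Without a positive lower bound on rates, Theorem~\ref{main} still provides any two of exact efficiency, learning, and dimension $O(NR)$.

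\begin{corollary}\label{cor}
On every connected message network, each of the following is achieved at all profiles in $\mathcal V^N$ by a distributed mechanism.

(i) Full Nash implementation, with dimension at most $(12R+2)N$.

(ii) Stability, with dimension at most $(12N+2)N$.

(iii) For a given $\epsilon\in(0,1)$, convergence along every learning path to a feasible allocation whose welfare is within $\epsilon N$ of the optimum, with dimension at most $(12R+2)N$.
\end{corollary}

\begin{pf}{Corollary~\ref{cor}}
For (i), take $\xl=0$. For (ii), make every agent a class. For (iii), put $\xl=\epsilon\min_lc^l/K$ and add the constraints $x_r\ge\xl$ to $\X$. The proof of Theorem~\ref{main} applies to any nonempty polytope $\X\subseteq[0,1]^R$, and Assumption~\ref{floor} now always holds. The rates $(1-\epsilon)x_r^*+\xl$ satisfy all constraints and cost each agent at most $\epsilon$ in valuation.
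\end{pf}

We now show that the three properties cannot be combined. A mechanism is \emph{semialgebraic} if its message spaces and the graphs of its allocation and tax functions are finite Boolean combinations of sets given by polynomial inequalities. This permits discontinuities and unbounded messages, as in~\cite{HA}, but prevents packing many real numbers into one.

We use three standard facts~\cite{vdD}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic correspondence with nonempty values has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

\begin{theorem}\label{quad}(Quadratic Lower Bound)
Let $N\ge3$. Consider one link of capacity $1$, with agents $1,\dots,N-1$ in one group and agent $N$ in another. Let the message network be the path $1,2,\dots,N$. Every semialgebraic distributed mechanism that is stable at all profiles in $\mathcal V^N$ satisfies
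\begin{equation*}
\sum_iM_i\ge\frac12\Big\lfloor\frac{(N-3)^2}{4}\Big\rfloor .
\end{equation*}
\end{theorem}

The idea is that a group which is shut out has many equilibria, corresponding to the ways of dividing the link price among its members. If the two sides of the path start from different equilibria, the mechanism must test whether some member would pay enough. With short messages, it cannot know whom it may test without provoking an inefficient demand.

Let $n=N-1$ and $\Theta=\{\theta\in\Real^n:\theta_i>0,\ \sum_i\theta_i=1\}$, and let $e_i$ denote the unit vectors.

\begin{lemma}\label{fiber}
Let $\kappa:\Theta\to\Real^M$ be semialgebraic, with $M<\min\{j,n-j\}-1$. Then there are indices $a\le j<b$, a number $\epsilon>0$, and points $\xi,\zeta,\xi',\zeta'\in\Theta$ such that $\xi=\zeta+\epsilon(e_a-e_b)$ and
\begin{align*}
\kappa(\zeta')&=\kappa(\zeta),&\zeta'_a&\ge\xi_a,\\
\kappa(\xi')&=\kappa(\xi),&\xi'_b&\ge\zeta_b.
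\end{align*}
\end{lemma}

\begin{pf}{Theorem~\ref{quad}}
Call agents $1,\dots,n$ members. Let $\phi(x)=x/(1+x)$. For $\theta\in(0,1)^n$, give member $i$ the valuation $\theta_i\phi/4$, and give agent $N$ the valuation $\phi$. Since $\phi'(0)=1$ and $\phi'(1)=1/4$, the members' efficient rate is zero if and only if $\sum_i\theta_i\le1$. We use two observations.

\emph{Monotonicity.} If a best response gives member $i$ rate zero, it remains a best response when $\theta_i$ is lowered. Its payoff is unchanged, and no other payoff rises.

\emph{Pasting.} Suppose that two message profiles agree at agents $j$ and $j+1$. Take the messages of agents $1,\dots,j$ from the first and the rest from the second. Every agent then sees the same neighborhood as in the profile from which her message was taken.

For $\theta\in\Theta$, select a NE $m(\theta)$ semialgebraically. It gives every member rate zero. We claim that for $1\le j<n$,
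\begin{equation}\label{edge}
M_j+M_{j+1}\ge\min\{j,n-j\}-1 .
\end{equation}
The right sides add up to $\lfloor(n-2)^2/4\rfloor$, so the claim proves the theorem. Suppose that~\eqref{edge} fails, and apply Lemma~\ref{fiber} to $\kappa(\theta)=(m_j(\theta),m_{j+1}(\theta))$.

\emph{Step 1: a first positive demand.} Let $\bar\theta=(\xi_{\le j},\zeta_{>j})$ and $m^0=(m_{\le j}(\xi),m_{>j}(\zeta))$. The coordinates of $\bar\theta$ sum to $1+\epsilon$, so the members' efficient rate under $\bar\theta$ is positive. Starting at $m^0$, let the agents best respond under $\bar\theta$, one at a time in cyclic order. This is a learning path, because once all agents have moved, each current message is a best response to one of the last $N$ profiles.

By stability, there is a first date $T\ge1$ at which the mover is a member, say $i$, with $\hat x_i(m^T)>0$. Define $\tilde\theta$ by $\tilde\theta_i=\bar\theta_i$, with all other coordinates equal to the smallest coordinate among $\xi,\zeta,\xi',\zeta'$. By monotonicity, all moves up to date $T$ are also best responses under $\tilde\theta$. Moreover, $\tilde\theta\le\xi$ if $i\le j$, and $\tilde\theta\le\zeta$ if $i>j$. So the members' efficient rate under $\tilde\theta$ is zero.

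\emph{Step 2: both sides of $m^0$ come from equilibria.} We find two NE $m',m''$ under $\tilde\theta$ with $m'_{\le j}=m^0_{\le j}$ and $m''_{>j}=m^0_{>j}$.

If $i\ne b$, then $\tilde\theta\le\xi$, and $m'=m(\xi)$ is a NE by monotonicity. If $i=b$, take $m'=(m_{\le j}(\xi),m_{>j}(\xi'))$. By pasting, this is a NE under $(\xi_{\le j},\xi'_{>j})$ that gives all members rate zero. Since $\xi'_b\ge\zeta_b=\tilde\theta_b$, it is a NE under $\tilde\theta$ as well. Symmetrically, take $m''=m(\zeta)$ if $i\ne a$, and $m''=(m_{\le j}(\zeta'),m_{>j}(\zeta))$ if $i=a$.

\emph{Step 3: a cycle.} Repeat the block
\begin{equation*}
m',\ m'',\ m^0,\ m^1,\ \dots,\ m^T
\end{equation*}
forever. Under $\tilde\theta$, each message in the block is a best response to some profile in the block. It is therefore a best response to a profile played during the preceding repetition. We obtain a learning path, even one with bounded delays, on which agent $i$ receives the rate $\hat x_i(m^T)>0$ infinitely often. Her efficient rate is zero, which contradicts stability.
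\end{pf}

Pasting alone shows that the factor $R$ in Theorem~\ref{main} is needed on general message networks.

\begin{theorem}\label{lin}
Let $R\ge2$ and $N\ge2R$. There is an instance with one link and $R$ groups, on a path, with the following property. If a semialgebraic distributed mechanism fully Nash implements the efficient allocation at all profiles in $\mathcal V^N$ whose efficient rates are at least $1/(2R)$, then its dimension is at least $(R-1)(N-2R+1)/2$.
\end{theorem}

\begin{pf}{Theorem~\ref{lin}}
Let the capacity be $1$, and let $\phi$ be as above. For $r<R$, group $r$ consists of agents $r$ and $N-R+r$, with valuations $\theta_r\phi$ and $(1-\theta'_r)\phi$. The other agents form group $R$, and their valuations are fixed positive multiples of $\phi$ that sum to $\phi$. All efficient rates equal $1/R$ if and only if $\theta=\theta'$. Let $\theta,\theta'$ range over an open subset of $(0,1)^{R-1}$ so small that the efficient rates are always at least $1/(2R)$.

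Select a NE $m(\theta)$ for $(\theta,\theta)$ semialgebraically, and let $R\le j\le N-R$. If $m(\theta)$ and $m(\theta')$ agree at $j$ and $j+1$, pasting gives a NE for $(\theta,\theta')$ with all rates $1/R$. Hence $\theta=\theta'$. So $\theta\mapsto(m_j(\theta),m_{j+1}(\theta))$ is injective. It is $C^1$ with constant rank on some open set, and therefore $M_j+M_{j+1}\ge R-1$. Summing over $j$ gives the bound.
\end{pf}

\section{Conclusion}\label{concl}

For a fixed number of source--route pairs and bounded marginal valuations, we have found the worst-case order of the message dimension of stable semialgebraic multicast mechanisms. It is linear in $N$ when the efficient rates have a known positive lower bound, however small, and quadratic when a group may be shut out. In the mechanism of Section~\ref{mech}, agent $i$ quotes at most $2+7R+5R|\N(i)|$ numbers.

The results have some limits. We give no rate of convergence, and, as in~\cite{HA}, capacity constraints may be violated away from equilibrium. The quadratic bound concerns the whole class of learning paths, and does not apply to one prescribed rule such as Cournot play. Finally, under its group leader assumption the mechanism of~\cite{HA} stays linear in $N$ even when the number of groups grows. Whether a stable mechanism can do the same remains open.

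\begin{thebibliography}{99}
\bibitem{HR} L. Hurwicz and S. Reiter, \emph{Designing Economic Mechanisms}. Cambridge University Press, 2006.
\bibitem{HA} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for multicast transmission,'' arXiv:1803.08111, 2018.
\bibitem{HA2} N. Heydaribeni and A. Anastasopoulos, ``Distributed mechanism design for network resource allocation problems,'' arXiv:1904.01222, 2019.
\bibitem{SA} A. Sinha and A. Anastasopoulos, ``Distributed mechanism design with learning guarantees,'' arXiv:1703.05641, 2017.
\bibitem{Chen} Y. Chen, ``A family of supermodular Nash mechanisms implementing Lindahl allocations,'' \emph{Economic Theory}, vol. 19, 2002.
\bibitem{HM} P. J. Healy and L. Mathevet, ``Designing stable mechanisms for economic environments,'' \emph{Theoretical Economics}, vol. 7, 2012.
\bibitem{MR} P. Milgrom and J. Roberts, ``Adaptive and sophisticated learning in normal form games,'' \emph{Games and Economic Behavior}, vol. 3, 1991.
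\bibitem{NS} G. Niemeyer and J.-J. E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE Journal of Oceanic Engineering}, vol. 16, 1991.
\bibitem{ES} J. Eckstein and B. F. Svaiter, ``A family of projective splitting methods for the sum of two maximal monotone operators,'' \emph{Mathematical Programming}, vol. 111, 2008.
\bibitem{CE} P. L. Combettes and J. Eckstein, ``Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions,'' \emph{Mathematical Programming}, vol. 168, 2018.
\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal, and B. F. Svaiter, ``$\varepsilon$-enlargements of maximal monotone operators: Theory and applications,'' in \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}. Kluwer, 1999.
\bibitem{MoR} K. Mount and S. Reiter, ``The informational size of message spaces,'' \emph{Journal of Economic Theory}, vol. 8, 1974.
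\bibitem{Maskin} E. Maskin, ``Nash equilibrium and welfare optimality,'' \emph{Review of Economic Studies}, vol. 66, 1999.
\bibitem{AM} D. Abreu and H. Matsushima, ``Virtual implementation in iteratively undominated strategies: Complete information,'' \emph{Econometrica}, vol. 60, 1992.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\section{Appendix}

\begin{pf}{Lemma~\ref{br}}
The quantities $\delta_i$, $\bar z_i$ and $T_i$ do not depend on $m_i$. Up to a constant, the expected utility is therefore
\begin{equation*}
v_i(y_i)-(\E\,\delta_i)y_i-y_i^2-\|\omega_i-\E\,T_i\|^2 ,
\end{equation*}
which is strictly concave. Each target lies in the box of its component, so $\omega_i=\E\,T_i$ is admissible and optimal. In particular $d_i=\E\,\delta_i$. If $Y_i(d_i)>0$, then $d_i+2Y_i(d_i)\le v_i'(0)\le1$. Thus $Y_i(d_i)<C+1$, and this demand is admissible and optimal. The last claim follows by taking expectations in~\eqref{delta}.
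\end{pf}

\begin{pf}{Lemma~\ref{limit}}
Let $\mathcal M_i^k$ be the set of messages left after $k$ rounds. These sets are nested, and they are nonempty because they contain a NE, which exists by Lemma~\ref{br} and Brouwer's theorem. They are compact, since strict dominance against a compact set is an open condition.

Let $m_i$ survive, and fix $k$. For every $m_i'\in\mathcal M_i$, the minimum of $\hat u_i(m_i',\cdot)-\hat u_i(m_i,\cdot)$ over $\prod_{j\in\N(i)}\mathcal M_j^k$ is at most zero. This difference is continuous and is concave in $m_i'$. The minimax theorem gives a belief $\nu_k$ on that product to which $m_i$ is a best response. A weak limit point of $(\nu_k)$ is concentrated on surviving messages, and $m_i$ is a best response to it.

For a learning path, let $\A_j$ be the set of limit points of $(m_j^t)$. It is nonempty and compact. Given $m_i\in\A_i$, take dates along which $m_i^t\to m_i$ and the beliefs of $i$ converge weakly. Any closed neighborhood of $\A_j$ contains $m_j^t$ for all large $t$. Since old dates fade, its probability under these beliefs tends to one. The limit belief is thus concentrated on $\prod_{j\in\N(i)}\A_j$, and by continuity $m_i$ is a best response to it.
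\end{pf}

\begin{pf}{Lemma~\ref{safe}}
Write $s^*=(x^*,\lambda^*)$, with prices $\mu_i>0$ as in~\eqref{kkta}. Fix a class $r$, and let $\Sigma_h$ be the sum of $\mu_i$ over its members with $h(i)\le h$. We claim that for $0\le h<H$ and every message of $w(h)$ in the set, $\sigma_h^r=(x,\pi,\tau)$ satisfies
\begin{equation}\label{valid}
\tau-x_r^*\pi\le\Sigma_h\,(x-x_r^*).
\end{equation}
For $h=0$ both sides vanish. Assume the claim for $h-1$. The inequality is affine in $(x,\pi,\tau)$, so $n_h^r=\E\,\sigma_{h-1}^r$ satisfies it with $\Sigma_{h-1}$. This settles the claim for $h$, unless $h$ is the seat of a member $i$. In that case, Lemma~\ref{br} and~\eqref{mono} give
\begin{equation*}
p_iy_i-x_r^*p_i\le\mu_i(y_i-x_r^*).
\end{equation*}
Add the two inequalities, and replace the two rates on the right by their maximum. This is allowed because $\Sigma_{h-1},\mu_i\ge0$. By~\eqref{summary}, the result is~\eqref{valid}.

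Now use the notation of~\eqref{cut}. Expanding gives, for any $(z,\lambda)$,
\begin{align}
\varphi(z,\lambda)={}&\textstyle\sum_r\big(\tau_r-z_r\pi_r-\lambda_r(x_r-z_r)\big)\nonumber\\
&-(x'-z)\cdot(\pi'-\lambda).\label{expand}
\end{align}
At $s^*$, the sum is nonpositive by~\eqref{valid} with $h=H-1$. The vectors $\pi'$ and $\lambda^*$ are outer normals to $\X$ at $x'$ and $x^*$, so $(x'-x^*)\cdot(\pi'-\lambda^*)\ge0$. Hence $\varphi(s^*)\le0$.

If $g=0$, then $s^+=\bar s_o$ and there is nothing to prove. Otherwise
\begin{equation*}
D\cdot(s^*-\bar s_o)=\varphi(\bar s_o)-\varphi(s^*)\ge g .
\end{equation*}
With $\eta=g/(1+\|D\|^2)$, we get
\begin{align*}
\|\bar s_o+\eta D-s^*\|^2&\le\|\bar s_o-s^*\|^2-2\eta g+\eta^2\|D\|^2\\
&\le\|\bar s_o-s^*\|^2-\eta g .
\end{align*}
Projection onto $\St$ does not increase the distance to $s^*$.
\end{pf}

\begin{pf}{Lemma~\ref{exact}}
We omit the superscript $r$. It suffices to prove the claims on demands, base prices and waves. The claims on summaries then follow from~\eqref{summary} by induction on $h$.

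If the class is $\{i\}$, then $d_i=\lambda-2z$ and $y_i=Y_i(d_i)$ are constant, and $p_i-\lambda=2(y_i-z)$. From now on the class is pooled.

\emph{Step 1: a reference solution.} The function
\begin{equation*}
F(x)=x-z-\rho\Big(\sum_{i\in\C_r}v_i'(x)-\lambda\Big)
\end{equation*}
is continuous and increasing, and $F(2)\ge0$ because $\rho N\le1$. If $F(0)<0$, let $x^\circ\in(0,2]$ be its zero and put $\mu_i=v_i'(x^\circ)$. This case always occurs when $\xl>0$, since then $\rho\lambda\le\xl\le z$. If $F(0)\ge0$, put $x^\circ=0$ and choose $\mu_i\ge v_i'(0)$ with sum $\lambda-z/\rho$.

Let $\Pi_h$ be the sum of $\mu_i$ over members with $h(i)\ge h$. In both cases $\mu_i$ supports $x^\circ$, we have $0\le\Pi_h\le N$, and $x^\circ-z=\rho(\Pi_1-\lambda)$. Put
\begin{equation*}
a_h^\circ=\Pi_h-x^\circ,\qquad b_h^\circ=\Pi_{h+1}+x^\circ .
\end{equation*}
These numbers lie in $[-C,C]$. At the seat of member $i$, we have $a_h^\circ-b_h^\circ=\mu_i-2x^\circ$. This base price gives demand $x^\circ$ and price $\mu_i$. Note also that, on writing $\alpha_0=\pi-x$ and $b_0=\pi+x$, equation~\eqref{term} becomes
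\begin{equation}\label{robin}
x-z=\rho(\pi-\lambda).
\end{equation}
It follows from~\eqref{waves} that the reference values reproduce themselves: $\alpha_{h-1}^\circ=a_h^\circ$ and $\beta_{h+1}^\circ=b_h^\circ$.

\emph{Step 2: propagation of errors.} Let $\Delta$ denote the difference between a quantity in a message of $\A$ and its reference value. For a member $i$, we have $\Delta d_i=\Delta p_i-2\Delta y_i$ and $\Delta p_i\,\Delta y_i\le0$. Hence $\Delta p_i=\gamma\,\Delta d_i$ for some $\gamma\in[0,1]$. If $x^\circ>0$, we can take $\gamma<1$. Indeed, $\Delta y_i=0$ then implies $p_i=v_i'(x^\circ)$, and so $\Delta d_i=0$.

At her seat, $\Delta d_i=\Delta a_h-\Delta b_h$ by Lemma~\ref{br}. Taking $\gamma=0$ at the other positions, we obtain for $0<h<H$
\begin{subequations}\label{err}
\begin{align}
\Delta\alpha_h&=(1-\gamma)\Delta a_h+\gamma\Delta b_h,\label{erra}\\
\Delta\beta_h&=\gamma\Delta a_h+(1-\gamma)\Delta b_h,\label{errb}
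\end{align}
where $\gamma$ depends on the position and the message. At the two ends,
\begin{equation}\label{errc}
\Delta\alpha_0=\tfrac{1-\rho}{1+\rho}\Delta b_0,\qquad\Delta\beta_H=-\Delta a_H .
\end{equation}
\end{subequations}

\emph{Step 3: the case $\xl>0$.} Here $x^\circ>0$, so $\gamma<1$ throughout. Let $A_h$ and $B_h$ be the maxima of $|\Delta a_h|$ and $|\Delta b_h|$ on $\A$. Let $Q$ be the largest of them, and suppose $Q>0$. Since the reference values lie in $[-C,C]$, Lemma~\ref{br} gives
\begin{equation*}
|\Delta a_{h+1}|\le\E|\Delta\alpha_h|,\qquad|\Delta b_{h-1}|\le\E|\Delta\beta_h|.
\end{equation*}
By~\eqref{errc}, $A_1<Q$. If $A_h<Q$ and $h<H$, then~\eqref{erra} gives $|\Delta\alpha_h|<Q$ for every message. The maxima are attained, so $A_{h+1}<Q$. Thus all $A_h<Q$. Next, $B_{H-1}\le A_H<Q$, and the same induction with~\eqref{errb}, run backward, gives $B_h<Q$ for all $h$. This is a contradiction. So $Q=0$, and the waves, base prices and demands all take their reference values.

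\emph{Step 4: the case of a single profile.} The $2\times2$ matrix in~\eqref{erra}--\eqref{errb} has operator norm one. Hence by~\eqref{err}, the sum of all $(\Delta\alpha_h)^2$ and $(\Delta\beta_h)^2$ is at most the sum of all $(\Delta a_h)^2$ and $(\Delta b_h)^2$. On the other hand, $a_h=[\alpha_{h-1}]$ and $b_h=[\beta_{h+1}]$. A projection that changes its argument strictly reduces the error. So none does, and $a_h=\alpha_{h-1}$, $b_h=\beta_{h+1}$.

For $0<h<H$, equations~\eqref{waves} now give
\begin{align*}
\beta_h-a_h&=\beta_{h+1}-a_{h+1}=b_h-a_h+q_h,\\
\beta_h+a_h&=\beta_{h+1}+a_{h+1}+2q_h .
\end{align*}
So $\beta_h-a_h$ is a constant $2x$. At the seat of a member $i$ it equals $p_i-d_i=2y_i$, and thus all members demand $x$. Since $\beta_H+a_H=0$, we also get $\beta_1+a_1=2\pi$. Therefore $\alpha_0=\pi-x$ and $b_0=\pi+x$, and~\eqref{robin} holds.
\end{pf}

\begin{pf}{Lemma~\ref{states}}
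Fix $s^*\in\St^*$ and $\epsilon>0$. The function
\begin{equation*}
V(s)=\operatorname{dist}(s,\St^*)^2+\epsilon\|s-s^*\|^2
\end{equation*}
is strictly convex. By Lemma~\ref{safe}, $V(s^+)\le V(\bar s_o)$ on $\A$, with strict inequality when $g>0$. Let $\tilde s=(z,\lambda)$ maximize $V$ among all states quoted in $\A$, and put $\A_i'=\{m_i\in\A_i:s_i=\tilde s\}$.

Take $m_i\in\A_i'$ and a belief on the neighbors' messages in $\A$ to which it is a best response. Let $S$ be the target of $s_i$. Then
\begin{align*}
V(\tilde s)=V(\E\,S)&\le\E\,V(S)\le\E\,V(\bar s_i)\\
&\le\E\,\frac{1}{|\N(i)|}\sum_{j\in\N(i)}V(s_j)\le V(\tilde s).
\end{align*}
Equality holds throughout. If $i=o$, this forces $g=0$ almost surely. So $S=\bar s_i$ almost surely in every case. By strict convexity, $S=\tilde s$ and $s_j=\bar s_i$ for all $j\in\N(i)$, almost surely. The belief is therefore concentrated on $\prod_{j\in\N(i)}\A_j'$.

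Since the tree is connected, all the sets $\A_j'$ are nonempty. Their product $\A'$ is self-supporting, and it has the constant state $\tilde s$. This proves the last claim of the lemma. Taking $i=o$ above also shows that $g=0$ at some profile in $\A'$.

Apply Lemma~\ref{exact} to $\A'$ and to every class. Substitute~\eqref{resp} and $\pi'-\lambda=z-x'$ into~\eqref{expand}. At every profile in $\A'$, we get
\begin{equation*}
\varphi(\tilde s)=\sum_r\rho_r(\pi_r-\lambda_r)^2+\|x'-z\|^2 .
\end{equation*}
As $g=0$ at one of these profiles, $\pi=\lambda$ and $x=z=x'$. Thus each $\lambda_r$ is a sum of prices that support $z_r$, and $z=P_\X(z+\lambda)$. These are conditions~\eqref{kkt}, so $\tilde s\in\St^*$.

Consequently, every state $s$ quoted in $\A$ satisfies
\begin{equation*}
\operatorname{dist}(s,\St^*)^2\le V(\tilde s)\le\epsilon\operatorname{diam}(\St)^2 .
\end{equation*}
Letting $\epsilon\to0$ gives $s\in\St^*$.
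\end{pf}

\begin{pf}{Lemma~\ref{fiber}}
Choose $\zeta\in\Theta$ near which $\kappa$ is $C^1$ and has constant rank. The constant rank theorem gives a $C^1$ chart $\Psi$ of $\Theta$ with $\Psi(0)=\zeta$, and a subspace $W\subseteq\Real^{n-1}$, with two properties. Near $0$, the map $\kappa\circ\Psi$ is invariant under small translations in $W$. Also, $d\Psi(0)W=\ker d\kappa(\zeta)$.

The tangent vectors of $\Theta$ supported on $\{1,\dots,j\}$ form a space of dimension $j-1>M$. So a nonzero one lies in $\ker d\kappa(\zeta)$. Its coordinates sum to zero, and hence it has a positive coordinate $a\le j$. It follows that $\Psi(f)_a>\zeta_a$ for some small $f\in W$. In the same way, $\Psi(f')_b>\zeta_b$ for some $b>j$ and some small $f'\in W$. Put
\begin{gather*}
\xi=\zeta+\epsilon(e_a-e_b),\\
\zeta'=\Psi(f),\qquad\xi'=\Psi\big(\Psi^{-1}(\xi)+f'\big).
\end{gather*}
For small $\epsilon>0$, the two equalities of the lemma hold by invariance, and the two inequalities hold by continuity.
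\end{pf}

\end{document}
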